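# The Leading Term of the Batch-Online Regret for General Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner observes $N$ symbols of an unknown memoryless source and predicts the next $L$ under log-loss. Fogel and Feder found the leading term of the min-max regret when the hypothesis class is the whole simplex. We find it for every semialgebraic, and more generally every o-minimal, class of dimension $d\ge1$ on a finite alphabet, including its edges and singular points. For all relative sizes of $N$ and $L$ the regret is $(1+o(1))\Phi(L/N)/L$, where $\Phi$ is the supremum of the conditional capacities of the Gaussian-Poisson channels obtained by magnifying the class. We prove that $\Phi(\alpha)=\frac d2\log(1+\alpha)$ for regular classes with edges, and determine exactly which one-dimensional classes inside the simplex obey this formula. The formula fails for a basic latent class model, and it can fail by an arbitrarily large factor for two-parameter exponential families.**

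## I. Introduction

A universal predictor competes with a predictor that knows which member of a hypothesis class generated the data. In online prediction the excess loss is accumulated from the first symbol. In batch learning it is measured on one symbol that follows a training sequence. Fogel and Feder [1] joined the two problems by allowing $N$ training symbols and $L$ test symbols. Their Theorem 2 shows that, for the class of all distributions on $m$ letters, the min-max regret per test symbol satisfies

$$R^*(N,L)=(1+o(1))\,\frac{d}{2L}\log\Big(1+\frac LN\Big) \tag{1}$$

with $d=m-1$. They also gave an informal argument for the same expression in smooth $d$-parameter classes, and noted that it does not treat the edges.

Many classes used in learning are neither the whole simplex nor smooth. Models with hidden variables have singular points, and exponential families can meet the edges of the simplex in complicated ways. In online prediction such points do not affect the leading term. After training, however, the remaining uncertainty is confined to a region of size $N^{-1/2}$, and the adversary may place this region wherever the class is hardest.

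Our goal is to extend the theorem of [1] to these classes, with the exact constant. We review earlier work and state the problem in Sections II and III. Section IV proves the general theorem, together with a non-asymptotic bound for completely arbitrary classes. Section V proves (1) for regular classes, and Section VI shows how singularities change it.

## II. Previous Works

### A. Online Prediction

For $N=0$ the total regret is $\frac d2\log L+O(1)$ for smooth classes [2] and for the closed simplex [3]. For general classes it is controlled by global covering numbers [4]. Estimation rates are instead controlled by local covering numbers, an idea due to Le Cam; see the discussion in [5]. Our Theorem 2 is a two-scale version of these facts, with an additive error.

### B. Batch Learning

For $L=1$, Krichevskiy [6] identified the role of the Poisson limit near the edges. Braess and Sauer [7] found the leading term for the simplex, and Komaki [8] found the second term when a shrinking neighborhood of the edges is removed. Longer test sequences were treated for location families in [9] and for the simplex in [1]. Recent work studies add-$\beta$ rules for binary memoryless and Markov sources [10], and the misspecified problem [11].

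### C. Singular Classes

Watanabe's theory [12] gives the Bayes regret of a singular model for a fixed prior and a fixed source. Closest to our examples is the work of Watanabe and Amari [13]. For a particular layered model, they showed that the Bayes regret at distance $N^{-1/2}$ from a singularity can exceed the regular value in low dimension, but not in high dimension. Tangent cones of semialgebraic models govern likelihood ratio tests [14], and exact min-max risks near a loss of identifiability are studied in [15]. To our knowledge, the leading constant of the min-max prediction regret has not been determined for general singular classes.

Our proofs use Le Cam's method of limit experiments [16], Poisson sampling (see [17] for its use with mutual information), and Vitushkin's counting argument [18].

## III. Formal Problem Statement

Let $\Theta$ be a nonempty subset of the simplex $\Delta$ of distributions on $m$ letters, and let $Y_1,Y_2,\dots$ be i.i.d. with law $\theta\in\Theta$. Logarithms are natural. For $N,L\ge1$ define

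$$C(N,L)=L\,R^*(N,L)=\min_q\sup_{\theta\in\Theta}\mathbf E_\theta\log\frac{p_\theta(Y_{N+1}^{N+L})}{q(Y_{N+1}^{N+L}\mid Y^N)}.$$

The expectation is lower semicontinuous in $\theta$, so closing $\Theta$ does not change the regret. We therefore take $\Theta$ compact.

We use two known results. Write $I_w(n)=I(\theta;Y^n)$ for $\theta\sim w$. By [1, Theorem 1],

$$C(N,L)=\sup_w\,[I_w(N+L)-I_w(N)]. \tag{2}$$

By [7], when $\Theta=\Delta$,

$$R^*(N,1)=\frac{m-1+o(1)}{2N}. \tag{3}$$

### A. Tame Classes

Fix an o-minimal expansion of the real field, and call its definable sets *tame*. Semialgebraic sets are tame. In a suitable expansion, so is the closure of any class parametrized by a finite formula in arithmetic operations, $\exp$, $\log$ and $\max$, even with unbounded parameters. We need only the following standard facts [19], [20].

- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. A tame function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
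- **(T2)** A tame set is a finite union of tame $C^1$ manifolds. Its dimension is the largest of their dimensions, and tame maps do not increase it.
- **(T3)** The members of a tame family of sets have a bounded number of connected components.

### B. Tangent Models

Let $A=\{2\sqrt\theta:\theta\in\Theta\}\subset\mathbf R^m$, with the root taken in each coordinate, and let $Q_r=[-r,r]^m$.

Each $b\in[0,\infty]^m$ defines a channel with input $h\in\mathbf R^m$ and output process $(X_t)_{t\ge0}$. Given $h$, the coordinates are independent. Coordinate $y$ is

- a Poisson process of rate $(b_y+h_y)_+^2/4$, if $b_y<\infty$;
- a standard Brownian motion with drift $h_y$, if $b_y=\infty$.

The value $X_t$ is sufficient for the path up to time $t$. For a closed set $T\subset\{h:h\ge-b\}$, define the conditional capacity

$$\Gamma(b,T;\alpha)=\sup_{\text{priors on }T}I(h;X_{1+\alpha}\mid X_1).$$

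The conditional information equals $I(h;X_{1+\alpha})-I(h;X_1)$ whenever these terms are finite.

The *magnification* of the class by $s$ around $a\in A$ is the pair $S(s,a)=(sa,\,s(A-a))$. We compare pairs using

$$\mathsf d\big((b,T),(b',T')\big)=\max_y\Big|\frac1{1+b_y}-\frac1{1+b'_y}\Big|+\sup_x\frac{|\mathrm{dist}(x,T)-\mathrm{dist}(x,T')|}{1+|x|^2}.$$

By the Arzelà-Ascoli theorem, the pairs with $T$ closed and $0\in T$ form a compact metric space.

A *tangent model* is a limit of $S(s_k,a_k)$ with $s_k\to\infty$ and $a_k\in A$. The centers $a_k$ may move, so tangent models are more general than tangent cones. Finally, put

$$\Phi(\alpha)=\sup\{\Gamma(b,T;\alpha):(b,T)\text{ is a tangent model}\}. \tag{4}$$

## IV. Theoretical Results

Our main result gives the leading term for every tame class.

**Theorem 1:** Let $\Theta$ be tame, of dimension $d\ge1$. As $N+L\to\infty$ in any manner with $N,L\ge1$,

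$$R^*(N,L)=(1+o(1))\,\frac{\Phi(L/N)}{L}. \tag{5}$$

The limit $c=\lim_{\alpha\downarrow0}\Phi(\alpha)/\alpha$ exists, and

$$\frac d2\log(1+\alpha)\le\Phi(\alpha)\le c\log(1+\alpha),\qquad \frac d2\le c\le\frac{m-1}2. \tag{6}$$

Moreover, with errors bounded by a constant that depends only on $\Theta$,

$$C(N,L)=\frac d2\log\Big(1+\frac LN\Big)+O(1),\qquad \Phi(\alpha)=\frac d2\log(1+\alpha)+O(1). \tag{7}$$

The theorem separates three regimes:

- When $L\ll N$, we get $R^*\sim c/N$.
- When $L/N\to\alpha\in(0,\infty)$, the total regret converges to $\Phi(\alpha)$.
- When $L\gg N$, formula (1) holds for every tame class.

For the simplex, [1] shows that $C(N,L)$ is asymptotic to the sum of the one-step regrets $R^*(n,1)$ over $N\le n<N+L$. For a general tame class with $L\gg N$, this sum is too large by the factor $2c/d$.

The second result needs no assumption on the class. Let $M(\rho,\epsilon)$ be the maximum, over $a\in A$, of the number of half-open cells of the grid $\epsilon\mathbf Z^m$ that meet $A\cap(a+Q_\rho)$.

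**Theorem 2:** For every class $\Theta$ and all $N,L\ge1$,

$$\Big|C(N,L)-\log M\big(N^{-1/2},(N+L)^{-1/2}\big)\Big|\le15m.$$

### A. Reduction to a Local Channel

**Lemma 1:** For every $a\in A$, we have $|C(N,L)-\Gamma(S(\sqrt N,a);L/N)|\le6m/\sqrt N$.

*Proof:* Let $n_y$ be the letter counts in $Y^n$. The increment $I_w(n+1)-I_w(n)$ is at most the average regret of Laplace's rule $(n_y+1)/(n+m)$. Since $\theta_y\,\mathbf E_\theta\frac1{n_y+1}\le\frac1{n+1}$, Jensen's inequality gives

$$0\le I_w(n+1)-I_w(n)\le\sup_\theta\log\sum_y\theta_y^2\,\mathbf E_\theta\frac{n+m}{n_y+1}\le\frac{m-1}{n+1}. \tag{8}$$

In the model $S(\sqrt N,a)$ the Poisson rates are $N\theta_y$. For $t=n/N$, the vector $X_t$ therefore holds the counts of a sample whose size $n'\sim\mathrm{Poisson}(n)$ is independent of $\theta$. Hence $I(h;X_t)=\mathbf E I_w(n')$. By (8), the Cauchy-Schwarz inequality and $\mathbf E(n'+1)^{-2}\le2/n^2$,

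$$\mathbf E|I_w(n')-I_w(n)|\le m\,\mathbf E\Big[|n'-n|\Big(\frac1{n'+1}+\frac1{n+1}\Big)\Big]\le\frac{3m}{\sqrt n}.$$

Apply this at $n=N$ and $n=N+L$, and use (2). ■

Let $g(x)=(1+x)\log(1+x)-x\log x$, the largest entropy of a nonnegative integer variable with mean $x$. This function is increasing and concave, and $g(0+)=0$.

**Lemma 2:** Let $J$ be the cell containing $h$ in a cubic grid of mesh $\delta$.

(a) For every prior and every offset of the grid, $I(h;X_t\mid J)\le mt\delta^2$.

(b) For every prior on $\{h\ge-b\}$, we have $H(J\mid X_t)\le2m\,g\big(1+\frac2{\delta\sqrt t}\big)$ for every offset, and $H(J\mid X_t)\le2m\,g\big(\frac2{\delta\sqrt t}\big)$ for some offset.

(c) For all $r,\alpha>0$,

$$\Gamma(b,T;\alpha)\le\sup_{x\in T}\Gamma\big(b,T\cap(x+Q_r);\alpha\big)+2m\,g(2/r).$$

*Proof:* (a) Let $P_h$ be the law of $X_t$. If $h\le h'$ in every coordinate, then

$$D(P_h\|P_{h'})\le t\,|h'-h|^2. \tag{9}$$

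This is clear for Gaussian coordinates. For Poisson means $u^2\le v^2$ with $v>0$, it follows from

$$2u^2\log\frac uv+v^2-u^2\le(v-u)^2\,\frac{v+2u}{v}\le3(v-u)^2.$$

Mutual information is at most the average divergence to any fixed output law. Taking $h'$ to be the upper corner of the cell proves (a).

(b) Estimate $h_y$ by $\hat h_y=X_{t,y}/t$ in a Gaussian coordinate, and by $\hat h_y=2\sqrt{X_{t,y}/t}-b_y$ in a Poisson coordinate. A Poisson variable $U$ of mean $\lambda>0$ satisfies $\mathbf E(\sqrt U-\sqrt\lambda)^2\le\mathbf E(U-\lambda)^2/\lambda=1$. Thus $\mathbf E|\hat h_y-h_y|\le2/\sqrt t$ in both cases.

Let $V_y$ be the difference between the cell indices of $h$ and $\hat h$ in direction $y$. Treating its positive and negative parts separately gives

$$H(J\mid X_t)\le\sum_yH(V_y)\le2m\,g\Big(\frac1m\sum_y\mathbf E|V_y|\Big).$$

For every offset, $|V_y|\le1+|\hat h_y-h_y|/\delta$. The average of $|V_y|$ over a uniform offset is exactly $|\hat h_y-h_y|/\delta$. These two observations give the two bounds.

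(c) For a given prior, take $\delta=r$ and the offset supplied by (b) at $t=1$. Then

$$I(h;X_{1+\alpha}\mid X_1)\le H(J\mid X_1)+I(h;X_{1+\alpha}\mid X_1,J).$$

Given $J$, the prior is supported in a set $T\cap(x+Q_r)$ with $x\in T$. ■

*Proof of Theorem 2:* Put $\alpha=L/N$, and let $M$ be the covering number in the statement. The capacity in Lemma 1 equals $\Gamma=\Gamma(0,\sqrt NA;\alpha)$. In this scale the windows have radius $1$ and the grid has mesh $(1+\alpha)^{-1/2}$.

For a prior in one window, Lemma 2(a) gives $I(h;X_{1+\alpha})\le H(J)+m\le\log M+m$. By Lemma 2(c),

$$\Gamma\le\log M+m+2m\,g(2)\le\log M+5m.$$

Conversely, take a window attaining $M$, choose one input from it in each of the $M$ cells, and use the uniform prior. Lemma 2(b) gives $I(h;X_{1+\alpha})\ge\log M-2m\,g(3)$. Inequality (9), with $h'$ the upper corner of the window, gives $I(h;X_1)\le4m$. Hence $\Gamma\ge\log M-9m$. Lemma 1 adds an error of at most $6m$. ■

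### B. Passing to the Limit

**Lemma 3:** For priors $w$ on a fixed cube, $I(h;X_t)$ is jointly continuous in $b$, in $t>0$, and in $w$ with the weak topology. Consequently, if magnifications $(b_k,T_k)$ converge to $(b,T)$ and $\alpha_k\to\alpha\in(0,\infty)$, then for every $r$,

$$\limsup_k\Gamma(b_k,T_k\cap Q_r;\alpha_k)\le\Gamma(b,T;\alpha)\le\liminf_k\Gamma(b_k,T_k;\alpha_k). \tag{10}$$

*Proof:* We first reduce to finitely many inputs. Round $h$ up to the corner $h^+$ of its cell in a grid of mesh $\delta$, and let $X_t^+$ be the output for input $h^+$. By Lemma 2(a),

$$0\le I(h;X_t)-I(h^+;X_t)\le mt\delta^2.$$

By (9) and Pinsker's inequality, the outputs can be coupled so that $\Pr(X_t\ne X_t^+)\le\tau=\delta\sqrt{mt}$. The variable $h^+$ takes $n_\delta=O(\delta^{-m})$ values. Conditioning on the indicator of $X_t\ne X_t^+$ gives, for $\tau\le1/2$,

$$|H(h^+\mid X_t)-H(h^+\mid X_t^+)|\le H_2(\tau)+\tau\log n_\delta,$$

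where $H_2$ is the binary entropy. Rounding thus changes the information by an amount that vanishes with $\delta$, uniformly in $b$, $w$, the offset and bounded $t$.

Now let $(b_k,t_k,w_k)\to(b,t,w)$, and choose the grid so that its hyperplanes are $w$-null. The rounded priors then converge on a fixed finite set, so it suffices to treat such priors. Passing to subsequences, we may assume that each $b_{k,y}$ is always finite or always infinite.

In a coordinate whose type is the same in the limit, the output densities converge pointwise and in total variation. In any other coordinate, $\beta=b_{k,y}$ is finite and tends to infinity. By the central limit theorem, $Z=\frac2\beta(X_{t_k,y}-t_k\beta^2/4)$ converges in law to $\mathcal N(th_y,t)$. The log-likelihood ratio of the input value $u$ against $0$ is

$$2X_{t_k,y}\log\Big(1+\frac u\beta\Big)-\frac{t_k(2\beta u+u^2)}4=uZ-\frac{t_ku^2}2+O\Big(\frac{1+|Z|}\beta\Big).$$

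Its limit is the Gaussian log-likelihood ratio. The posterior probability vector therefore converges in law. Its entropy is bounded and continuous, so the information converges.

For the left inequality in (10), take nearly optimal priors on $T_k\cap Q_r$. Their weak limit points are supported on $T$.

For the right inequality, Lemma 2(c) and the continuity just proved show that finitely supported priors approach $\Gamma(b,T;\alpha)$. Move each atom of such a prior to a nearest point of $T_k$, and use continuity again. ■

Tameness enters through the next lemma.

**Lemma 4:** Let $\Theta$ be tame, of dimension $d$.

(a) Every tangent model is the limit of $S(s,a_s)$, for suitable $a_s\in A$, as $s\to\infty$ through all real values.

(b) For $0<\epsilon\le\rho\le1$, the number $M(\rho,\epsilon)$ lies between two positive constant multiples of $(\rho/\epsilon)^d$.

*Proof:* The set $A$ is tame and has dimension $d$.

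(a) Let $S(s_k,a_k)\to(b,T)$, and define

$$f_k(s)=\inf_{a\in A}\mathsf d\big(S(s,a),S(s_k,a_k)\big),\qquad f(s)=\inf_{a\in A}\mathsf d\big(S(s,a),(b,T)\big).$$

Each $f_k$ is bounded and tame, so it has a limit at infinity by (T1). The triangle inequality shows that $f_k\to f$ uniformly, so $f$ also has a limit at infinity. Since $f(s_k)\to0$, this limit is zero.

(b) By (T2), $A$ contains the graph of a Lipschitz function over a cube in $d$ of the coordinates. This gives the lower bound.

For the upper bound, note that every projection of $A$ onto $d+1$ coordinates has measure zero. We can therefore shift the grid so that $A$ misses all faces of codimension $d+1$. The shift changes cell counts by at most a constant factor.

For each closed cell meeting $A\cap(a+Q_\rho)$, choose a face $F$ of least dimension that meets $A$, possibly the cell itself. Its codimension is at most $d$, and $A$ misses its relative boundary. The relative interior of $F$ thus contains a whole connected component of $A\cap\mathrm{aff}(F)$.

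There are $O((\rho/\epsilon)^d)$ possible affine hulls. By (T3), each contributes a bounded number of faces. Each face belongs to at most $2^m$ cells, which proves the bound. ■

*Proof of Theorem 1:* First, let $N\to\infty$ and $L/N\to\alpha\in(0,\infty)$. By Lemma 4(a), every tangent model is a limit of magnifications $S(\sqrt N,a_N)$. Lemma 1 and (10) give $\liminf C(N,L)\ge\Phi(\alpha)$.

For the reverse inequality, fix $r$. Recentering a magnification at one of its points gives another magnification. Lemmas 1 and 2(c) therefore provide $(b_N,T_N)=S(\sqrt N,a_N)$ such that

$$C(N,L)\le\Gamma(b_N,T_N\cap Q_r;L/N)+2m\,g(2/r)+o(1).$$

By compactness and (10), $\limsup C(N,L)\le\Phi(\alpha)+2m\,g(2/r)$. Letting $r\to\infty$, we obtain

$$C(N,L)\to\Phi(\alpha). \tag{11}$$

Next, Theorem 2 and Lemma 4(b) give the first part of (7). The second part follows from (11).

By (T2), $A$ contains a $d$-dimensional $C^1$ manifold on which the set of vanishing coordinates is constant. Magnifying at one of its points gives a tangent model that contains a $d$-dimensional linear space in the Gaussian coordinates. A Gaussian prior of variance $\sigma^2$ on this space has conditional information $\frac d2\log\frac{1+(1+\alpha)\sigma^2}{1+\sigma^2}$. Letting $\sigma\to\infty$ proves the lower bound on $\Phi$ in (6).

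Now consider short test sequences. The increments

$$I_w(n+1)-I_w(n)=H(Y_{n+1}\mid Y^n)-H(Y_1\mid\theta)$$

are nonincreasing in $n$, by stationarity. Hence (2) gives

$$R^*(N,\ell)\le R^*(N,L)\ \text{ for }\ell\ge L,\qquad R^*(N,L)\le R^*(N-\ell,\ell)\ \text{ for }\ell<N. \tag{12}$$

By (11) and (12), $\Phi(\alpha)/\alpha$ is nonincreasing. Since $\Phi$ is nondecreasing, it is continuous. The limit $c$ exists, is at least $d/2$, and is finite by (8).

Suppose that $L/N\to0$, and take $\ell=\lceil\epsilon N\rceil$ in (12), with $0<\epsilon<1$. By (11),

$$\frac{\Phi(\epsilon)}\epsilon\le\liminf NR^*(N,L)\le\limsup NR^*(N,L)\le\frac{\Phi(\epsilon/(1-\epsilon))}\epsilon.$$

Letting $\epsilon\to0$ gives

$$NR^*(N,L)\to c. \tag{13}$$

Since $\Theta\subset\Delta$, (3) now gives $c\le(m-1)/2$. By (2), we also have $C(N,L)\le\sum_{n=N}^{N+L-1}R^*(n,1)$. Together with (11) and (13), this gives $\Phi(\alpha)\le c\log(1+\alpha)$.

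Finally, every sequence with $N+L\to\infty$ has a subsequence along which $L/N$ tends to zero, to a positive number, or to infinity. In these three cases (5) follows from (13), from (11) with the continuity of $\Phi$, and from (7), respectively. ■

## V. Regular Classes

We evaluate (4) using three elementary rules.

- $\Gamma$ increases with $T$. It is unchanged by rigid motions of the Gaussian coordinates, and by deleting coordinates in which the input is constant.
- $\Gamma$ is additive over products of input sets in separate coordinates. Product priors give one inequality. For the other, conditional information is the smallest average regret of any predictor, and we may use the product of the two marginal Bayes predictors.
- A Gaussian line has $\Gamma=\frac12\log(1+\alpha)$, as in [9]. The lower bound was shown above. Predicting $X_{1+\alpha}-X_1$ by $\mathcal N(\alpha X_1,\alpha(1+\alpha))$ has exactly this regret at every input.

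Call a $d$-dimensional class *regular* if each $\theta^0\in\Theta$ has a chart of the following kind. There are an integer $0\le k\le d$ and a map from a neighborhood of $0\in\mathbf R^d$ into $\{\sum_y\theta_y=1\}$, with $\theta(0)=\theta^0$, of the form

$$\theta_y(x)=u_y(x)\,x_1^{\nu_{y1}}\cdots x_k^{\nu_{yk}}.$$

Here the functions $u_y$ are positive and $C^1$, the exponents are nonnegative integers, and:

1. Every standard basis vector $e_i$ of $\mathbf R^k$ occurs among the vectors $\nu_y$.
2. The vectors $\partial\theta/\partial x_i(0)$, for $i>k$, are linearly independent.
3. Every sequence in $\Theta$ tending to $\theta^0$ eventually has the form $\theta(x^n)$, with $x^n\to0$ and $x_1^n,\dots,x_k^n\ge0$.

The case $k=0$ describes a smooth embedded model inside the simplex with nonsingular Fisher information. The closed multinomial and binomial classes are regular. So are products of regular classes, such as the independence model for a contingency table.

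**Theorem 3:** For a tame regular class, $\Phi(\alpha)=\frac d2\log(1+\alpha)$. Hence (1) holds whenever $N+L\to\infty$.

*Proof of Theorem 3:* By (6), only the upper bound is needed. Let $(b,T)=\lim S(s_n,a_n)$, and pass to a subsequence with $a_n\to2\sqrt{\theta^0}$. In a chart at $\theta^0$, substitute $x_i=z_i^2$ for $i\le k$ and $x_i=z_i$ for $i>k$. The map

$$a_y(z)=2\sqrt{u_y(x(z))}\;z_1^{\nu_{y1}}\cdots z_k^{\nu_{yk}}$$

is $C^1$, and equals $2\sqrt{\theta_y}$ when $z_1,\dots,z_k\ge0$.

Let $G$ be its differential at $0$. If $\nu_y=0$, then $(Gv)_y$ depends only on $v_{k+1},\dots,v_d$. If $\nu_y=e_i$, then $(Gv)_y=\lambda_yv_i$, where $\lambda_y=2\sqrt{u_y(0)}$. All other coordinates of $Gv$ vanish.

By conditions 1 and 2, $G$ is injective. Since $a(z')-a(z)=G(z'-z)+o(|z'-z|)$ as $z,z'\to0$, condition 3 shows that $T$ lies in the range of $G$.

Write $a_n=a(z^n)$. Along a subsequence, $s_nz_i^n\to\beta_i\in[0,\infty]$ for each $i\le k$. Then $b_y=\lambda_y\beta_i$ on the block $\{y:\nu_y=e_i\}$. If $\beta_i=\infty$, this block is a Gaussian line. Otherwise its rates are $\lambda_y^2(\beta_i+v_i)^2/4$. The total count is then sufficient, so the block is one Poisson process of unknown rate.

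Such a process is the tangent model of the binary simplex at an endpoint. By (6) with $m=2$, its capacity is at most $\frac12\log(1+\alpha)$. The coordinates with $\nu_y=0$ contribute $d-k$ Gaussian lines. Additivity completes the proof. ■

Theorem 3 contains the multinomial theorem of [1]. For tame regular classes, it also establishes the expression suggested in [1, Section VI], with the edges included.

## VI. Singular Classes

We use the I-MMSE identity [21], [22]. If an input $x$ with finite second moment is observed as $\sqrt{\gamma_i}\,x_i+Z_i$, with independent standard Gaussian noises, then

$$\frac{\partial I}{\partial\gamma_i}=\frac12\,\mathbf E\,\mathrm{Var}(x_i\mid\text{output}). \tag{14}$$

Let $B(\gamma)$ be the information of a uniform $\pm1$ input at signal-to-noise ratio $\gamma$. It is strictly increasing. Below, $\kappa$ and $K$ denote positive constants that may change between occurrences.

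### A. One-Dimensional Classes

For curves inside the simplex, regularity is also necessary.

**Theorem 4:** Let $\Theta$ be compact, tame, one-dimensional and contained in the interior of $\Delta$. If $\Theta$ is not regular, then $\Phi(\alpha)>\frac12\log(1+\alpha)$ for every $\alpha>0$, and hence $c>\frac12$.

*Proof of Theorem 4:* All tangent models are Gaussian. By (T1) and (T2), near each of its points $A$ consists of finitely many half-branches. They meet only at that point and are $C^1$ up to it.

If every point has at most one half-branch, or exactly two with opposite directions, then $\Theta$ is regular with $k=0$. So at some point, two half-branches either have the same direction or form a corner.

*Same direction.* The two branches are graphs of functions $f_1,f_2$ over their common tangent. As $x\downarrow0$, we have $f_i'(x)\to0$ and $0<|f_1(x)-f_2(x)|=o(x)$. Fix $\gamma>0$ and let $x_n\downarrow0$. Magnify around the point of the first branch over $x_n$ by

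$$s_n=\frac{2\sqrt\gamma}{|f_1(x_n)-f_2(x_n)|}.$$

Since $s_nx_n\to\infty$, a subsequential limit contains two parallel lines at distance $2\sqrt\gamma$. By additivity,

$$\Phi(\alpha)\ge\tfrac12\log(1+\alpha)+B((1+\alpha)\gamma)-B(\gamma)>\tfrac12\log(1+\alpha). \tag{15}$$

*Corner.* Up to a rotation, a tangent model contains the points $h=(u\cos\phi,|u|\sin\phi)$, $u\in\mathbf R$, for some $0<\phi<\pi/2$. Let $u\sim\mathcal N(0,\sigma^2)$ and $F(\sigma)=I(u;X_1)-\log\sigma$.

Suppose that $\Phi(\alpha)\le\frac12\log(1+\alpha)$ for some $\alpha>0$. Observing at time $t$ is equivalent to replacing $\sigma$ by $\sigma\sqrt t$, so

$$F(\sigma\sqrt{1+\alpha})\le F(\sigma)\quad\text{for all }\sigma>0.$$

As $\sigma\to\infty$, the information about the sign of $u$ tends to $\log2$. Given the sign, the information is at least the differential entropy of $|u|$ minus that of a standard Gaussian, which is $\log\sigma-\log2$. Thus $\liminf_{\sigma\to\infty}F(\sigma)\ge0$. Iterating the last display gives $F(\sigma)\ge0$ for every $\sigma$.

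We contradict this by measuring the information lost in bending a line; compare [23] on entropy under contractions. By (14),

$$\frac{\partial}{\partial\phi}I(u;X_1)=\sin\phi\cos\phi\;\mathbf E\big[\mathrm{Var}(|u|\mid X_1)-\mathrm{Var}(u\mid X_1)\big]=-2\sin2\phi\;\mathbf E\big[\mathbf E(u_+\mid X_1)\,\mathbf E(u_-\mid X_1)\big].$$

For $\sigma\ge1$, the event $|X_1|\le1$ has probability at least $\kappa/\sigma$. The posterior density of $u$ is proportional to $\exp(-u^2/(2\sigma^2)-|X_1-h|^2/2)$, and $|h|=|u|$. On this event it therefore gives mass at least $\kappa$ to each of $[1,2]$ and $[-2,-1]$. Both bounds are uniform in the angle. Integrating from the straight line $\phi=0$ gives

$$F(\sigma)\le\tfrac12\log(1+\sigma^{-2})-\frac{\kappa\sin^2\phi}{\sigma}.$$

This is negative for large $\sigma$, a contradiction. ■

For a cusp we can compute the leading term.

**Corollary 1:** Let $\Theta=\{\theta^0+x^2u+x^3v:|x|\le1\}$ lie in the interior of $\Delta$, with $u,v$ linearly independent. Then

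$$\Phi(\alpha)=\tfrac12\log(1+\alpha)+\sup_{\gamma>0}\,[B((1+\alpha)\gamma)-B(\gamma)],\qquad c=\tfrac12+\sup_{\gamma>0}\gamma B'(\gamma).$$

*Proof:* The lower bound on $\Phi$ is (15). If the centers of magnification tend to a point other than the cusp, the tangent model lies in a line. If they tend to the cusp, the limit of each branch lies in a line parallel to the common tangent. Every tangent model thus lies in the product of a line and a two-point set.

Conditional information is concave in the prior, being a minimum of linear functions. By symmetry, the uniform prior on the two points is optimal. This proves the formula for $\Phi$.

For $c$, use $B((1+\alpha)\gamma)-B(\gamma)\le\log(1+\alpha)\sup_x xB'(x)$ in one direction. In the other, let $\alpha\downarrow0$ with $\gamma$ fixed. ■

The tangent cone at the cusp is only a half-line. This example shows why the centers in (4) must be allowed to move.

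### B. Further Examples

**Theorem 5:**

(a) The class of mixtures of two product distributions on a $3\times3$ table has $d=7$, but $\Phi(\alpha)>\frac72\log(1+\alpha)$ for every $\alpha>0$.

(b) For each $k\ge3$ there is a two-parameter exponential family on $k+1$ letters with $c\ge(\log k)/e$.

(c) On $m$ letters, the supremum of $c$ over one-dimensional semialgebraic classes is $(m-1)/2$.

(d) Let $\Theta$ be the union of two small $d$-dimensional balls, centered at the uniform distribution and spanning orthogonal directions. For all sufficiently large $d$, we have $\Phi(\alpha)=\frac d2\log(1+\alpha)$.

*Proof of Theorem 5:* (a) The class is semialgebraic and lies in $\{\det\theta=0\}$, so $d\le7$. The claimed inequality and (7) will then give $d=7$.

For zero-sum vectors $\xi,\eta$, positive distributions $p,q$ and small $\delta$, the class contains

$$\tfrac12(p+\delta\xi)(q+\delta\eta)^{\top}+\tfrac12(p-\delta\xi)(q-\delta\eta)^{\top}=pq^{\top}+\delta^2\xi\eta^{\top}.$$

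Magnify by $s$ at the uniform table, taking $\delta^2=1/s$ and $p,q$ within $O(1/s)$ of uniform. The variations of $p,q$ span a four-dimensional space orthogonal to every $\xi\eta^{\top}$. A Gaussian tangent model therefore contains $\mathbf R^4\times W$, where $W$ is the cone of singular $2\times2$ matrices.

An orthogonal change of coordinates turns the determinant into $(|u|^2-|v|^2)/2$, so $W=\{(u,v)\in\mathbf C^2:|u|=|v|\}$. Let $u$ have independent $\mathcal N(0,\sigma^2)$ real and imaginary parts, and let $v=e^{i\omega}u$ with $\omega$ independent and uniform. Let $\mathcal E(\sigma)$ be the total posterior mean square error at time $1$. By (14) and scaling, the conditional information is

$$\frac12\int_1^{1+\alpha}\frac{\mathcal E(\sigma\sqrt t)}t\,dt.$$

It suffices to prove that $\mathcal E(\sigma)>3$ for all large $\sigma$.

Write $(U,V)$ for the output, and put $\beta=\sigma^2/(2\sigma^2+1)$ and $z=\beta|U||V|$. Given $\omega$, the model is linear and Gaussian. The posterior means are $\beta(U+e^{-i\omega}V)$ and $\beta(e^{i\omega}U+V)$, and the total error is $4\beta$.

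The posterior of $\omega$ is von Mises with concentration $z$. In terms of modified Bessel functions, the posterior variance of $e^{i\omega}$ is $\psi(z)=1-(I_1(z)/I_0(z))^2$. The law of total variance gives

$$\mathcal E(\sigma)=4\beta+\beta^2\,\mathbf E\big[(|U|^2+|V|^2)\psi(z)\big]=4\beta+2\beta\,\mathbf E[z\psi(z)]+\beta^2\,\mathbf E\big[(|U|-|V|)^2\psi(z)\big]. \tag{16}$$

The standard expansion $I_1/I_0=1-\frac1{2z}-\frac1{8z^2}+O(z^{-3})$ gives $z\psi(z)=1+O(z^{-2})$. Since $\psi$ is positive and continuous, for all $z\ge0$,

$$z\psi(z)\ge1-\frac K{(1+z)^2},\qquad\psi(z)\ge\frac\kappa{1+z}.$$

Let $\sigma\ge1$ and condition on $\rho=|u|$, whose density is $\rho\sigma^{-2}e^{-\rho^2/(2\sigma^2)}$. Except with probability $2e^{-\rho^2/8}$, both noises have modulus at most $\rho/2$, and then $z\ge\rho^2/12$. Integrating over $\rho$ gives $\mathbf E(1+z)^{-2}=O(\sigma^{-2})$. Since $\beta=\frac12-O(\sigma^{-2})$, the first two terms on the right of (16) sum to at least $3-K\sigma^{-2}$.

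For $\rho\ge1$, the event that $|U|-\rho\in[\frac34,\frac54]$ and $\big||V|-\rho\big|\le\frac14$ has probability at least $\kappa$. On this event, $(|U|-|V|)^2\psi(z)\ge\kappa\rho^{-2}$. Integrating over $1\le\rho\le\sigma$ bounds the last term of (16) below by $\kappa\sigma^{-2}\log\sigma$. Thus $\mathcal E(\sigma)\ge3+(\kappa\log\sigma-K)\sigma^{-2}$, which exceeds $3$ for large $\sigma$.

(b) On the letters $0,\dots,k$, let $\theta_y\propto\exp\langle\eta,\tau_y\rangle$ for $\eta\in\mathbf R^2$, where $\tau_0=(0,-k^2-1)$ and $\tau_y=(y,y^2)$ for $y\ge1$. The closure of this family is semialgebraic and has dimension $2$.

Fix $j\in\{1,\dots,k\}$ and take $\eta=r(2j,-1)$. The exponent of letter $0$ is $r(k^2+1)$, and that of letter $y\ge1$ is $r(j^2-(y-j)^2)$. As $r\to\infty$, we get $\theta_0\to1$ and $\theta_y/\theta_j\to0$ for $y\notin\{0,j\}$.

Magnify by $s$ around the point mass at letter $0$, choosing $r$ so that $s^2\theta_j=1$. The limit contains, for each $j$, an input with Poisson rate $1$ in coordinate $j$ and rate $0$ in the other Poisson coordinates. One arrival identifies $j$, so the uniform prior gives $I(h;X_t)=(1-e^{-t})\log k$. Hence $\Phi(\alpha)\ge e^{-1}(1-e^{-\alpha})\log k$, and the claim follows as $\alpha\downarrow0$.

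(c) The zero-sum subspace has Gaussian capacity $\frac{m-1}2\log(1+\alpha)$. As in the proof of Lemma 3, finite subsets $F$ approach this value. Let $\Theta$ be a union of short segments that leave the uniform distribution in the directions of $F$. Its tangent model there contains $F$. Now apply (6).

(d) Every tangent model is Gaussian. If the magnified distance from the centers to the crossing stays bounded, the model is congruent to $W=(\mathbf R^d\times\{0\})\cup(\{0\}\times\mathbf R^d)$. If that distance tends to infinity, the model lies in one $d$-dimensional plane. By (14) and scale invariance, it suffices to find an estimator with squared risk at most $d$ on $W$ at time $1$.

Let $f(x)=(1-(d-2)/|x|^2)_+\,x$ be the positive-part James-Stein rule. At a mean $h$ with $|h|^2=\gamma$, its risk is at most $d-(d-2)^2/(d+\gamma)$ [24, Chapter 5]. Given the output $(U,V)$, apply $f$ to the block of larger norm and estimate the other block by zero.

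At the input $(h,0)$ the loss is at most

$$|f(U)-h|^2+\big(\gamma+|f(V)|^2\big)\mathbf 1\{|V|>|U|\}.$$

Chernoff's bound with $\lambda=1/(2\sqrt d)$ gives

$$\Pr(|V|>|U|)\le(1-4\lambda^2)^{-d/2}e^{-\lambda\gamma/(1+2\lambda)}\le2e^{-\gamma/(4\sqrt d)}.$$

Also, $\mathbf E|f(V)|^4\le\mathbf E(|V|^2-d+2)^4/(d-2)^2\le K$ for $d\ge3$, with $K$ absolute. By the Cauchy-Schwarz inequality, the risk is at most

$$d-\frac{(d-2)^2}{d+\gamma}+K(1+\gamma)e^{-\gamma/(8\sqrt d)}.$$

Since $\sup_{\gamma\ge0}(d+\gamma)(1+\gamma)e^{-\gamma/(8\sqrt d)}=O(d^{3/2})$, this is at most $d$ for every $\gamma$ once $d$ is large. Inputs $(0,h)$ are symmetric. ■

Part (c) shows that the upper bound on $c$ in (6) cannot be lowered, even when $d=1$. Part (d) shows that Theorem 4 does not extend to high dimension.

## VII. Conclusions and Future Work

We have determined the leading term of the min-max regret for every tame class of positive dimension on a finite alphabet, across the whole range between batch and online prediction. The multinomial formula extends to all regular tame classes, and to all tame classes when $L\gg N$. For shorter test sequences, the constant depends on the geometry of the class and can be much larger than the dimension suggests.

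Several questions remain open. Formula (4) is variational, and we have evaluated it only for the classes above; for the latent class model we know that $c>7/2$ but not its value. We have not obtained a rate of convergence in (5). It would also be useful to extend the criterion of Theorem 4 to higher dimensions, and to decide whether $c=d/2$ for every convex tame class.
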